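# How Many Hidden States Does a Low Rank Kernel Embedding Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent tree model with $r$ hidden states has a kernel embedding of rank at most $r$ across every edge. We determine how far the converse holds. On any tree, every distribution of $d$ variables with rank $r\ge3$ lies within total variation distance $\epsilon$ of a latent variable model with $(Cd/\epsilon)^{r-2}$ states. No smoothness, mixing or singular value condition is needed. The exponent of $d$ is optimal for every $r$, even if each edge separately admits an exact latent variable with $r$ values. For chains of binary variables and $r\ge4$, the optimal exponent is $(r-2)/2$. The same arguments give the optimal relative entropy rate, $N^{-2/(r-2)}$, for approximating stationary processes of rank $r\ge4$ by hidden Markov models with $N$ states.

## 1 Introduction

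Latent variable models are hard to fit, and spectral methods replace them by a linear algebraic consequence. Song and Dai [1] showed that a latent tree makes certain reshapings of a kernel embedding low rank. They estimate the embedding by nested singular value decompositions, with a guarantee that survives misspecification. Observable operator models [2] and tensor trains [3] use the same rank constraints.

A low rank model, however, need not contain any latent variables. Its factors are signed, so it provides no hidden states to infer and no local certificate of positivity. Recent work fits nonnegative tree formats numerically [4]. How large must such a model be to reproduce a low rank distribution?

An example shows the difficulty. Draw independent uniform angles $\theta_1,\dots,\theta_{d-1}$, and then a sign $Y$ with conditional mean $\frac12\cos(\theta_1+\dots+\theta_{d-1})$. Every reshaping has rank at most 3. Across any one partition of the variables, the distribution is even a mixture of three products. Yet we will see that on every binary tree, order $d$ hidden states are necessary and sufficient to approximate it to a small fixed error.

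The question of exact representation goes back to Gilbert [5]. Heller [6] characterized hidden Markov models by invariant polyhedral cones, and examples based on irrational rotations show that finite rank is not sufficient [7, 2]. Rotations also give unbounded memory advantages to quantum systems [8]. Fanizza, Lumbreras and Winter [9] give noisy processes whose exact classical realizations grow as the noise vanishes. Glasser et al. [10] separate the exact ranks of signed, nonnegative and squared tensor trains. We use both the cone viewpoint and the rotation idea. To our knowledge, matching bounds for approximating general distributions of rank $r$ were not known.

We prove the following worst case bounds, for any fixed total variation error in $(0,1)$.

| Class of distributions | Hidden states |
|---|---|
| Rank $r\ge3$ on a caterpillar | $\Theta(d^{r-2})$ |
| Rank $r\ge4$ on a caterpillar, binary variables | $\Theta(d^{(r-2)/2})$ |
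| Rank $r\in\{3,5,9\}$ on any binary tree | $\Theta(d^{r-2})$ |
| Squared tensor trains with $n\times n$ complex factors, $n\ge2$ | $\Theta(d^{2n-2})$ |

The upper bounds perturb each edge slightly, so that its cone of messages fits inside a cone with few generators. The lower bounds apply to arbitrary latent models, whose states may carry information about all the variables. A martingale argument shows that such a model must track a hidden vector with precision $d^{-1/2}$, which leaves a detectable pattern in the observations.

We first describe low rank embeddings through convex cones and construct the latent variables. We then treat misspecification, optimality and stationary processes.

## 2 Kernel Embeddings and Latent Trees

Let $p$ be the law of $d$ Euclidean variables, and let $\mathcal C=\mathbb E[\otimes_i\phi(X_i)]$ be its embedding under a Gaussian kernel. For a set $I$ of variables, the reshaping $\mathcal C_{I;I^c}$ is the bilinear form
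$$(f,g)\mapsto \mathbb E[f(X_I)\,g(X_{I^c})].\tag{1}$$
The Gaussian RKHS is dense in $L^2$ of every Borel probability measure. Hence the rank of the reshaping equals the rank of (1) on bounded measurable functions. We work with this kernel-free description.

We use rooted trees $\mathcal T$ with three kinds of nodes:

- A *leaf* has one observed variable and no child.
- A *chain node* has one observed variable and one child.
- A *branching node* has two children and no observed variable.

There are fewer than $2d$ edges. A *caterpillar* has no branching nodes, and a *binary tree* has no chain nodes.

Let $I_v$ be the set of variables at or below $v$. We write $p\in\mathcal R(\mathcal T,r)$ if every $\mathcal C_{I_v;I_v^c}$ has rank at most $r$. On a binary tree these are the constraints defining the class $\mathcal H(\mathcal T,r)$ of [1]. On a caterpillar they concern the $d-1$ reshapings truncated by Algorithm 1 of [1].

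The class $\mathcal L(\mathcal T,N)$ consists of the observed laws of latent models. Each node carries a hidden variable $Z_v$ with at most $N$ values, and these variables are Markov on $\mathcal T$. Given them, the observations are independent, and the law of $X_v$ depends only on $Z_v$. Parameters may vary from node to node. Theorem 1 of [1] gives $\mathcal L(\mathcal T,r)\subset\mathcal R(\mathcal T,r)$.

Throughout, $C$ denotes an absolute constant that may change between occurrences. The affinity $\rho(p,q)=\int\sqrt{dp\,dq}$ satisfies
$$1-\rho\le \mathrm{TV}\le\sqrt{1-\rho^2},\qquad \mathrm{KL}(p\|q)\ge-2\log\rho.\tag{2}$$

## 3 Low Rank Embeddings as Networks of Convex Cones

Fix $p\in\mathcal R(\mathcal T,r)$, with marginals $p_v$. Identify two bounded functions of $X_{I_v}$ if they give the same value in (1) for every $g$. The classes $[f]$ form a space $\mathcal V_v$ of dimension at most $r$. At the root, $\mathcal V_v=\mathbb R$. Define
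$$\mathcal K_v=\overline{\{[f]:f\ge0\}},\qquad c_v=[1].$$
The norm $\sup_{|g|\le1}|\mathbb E[fg]|$ coincides on $\mathcal K_v$ with the linear functional $\mathbb Ef$, so $\mathcal K_v$ contains no line. The point $c_v$ is interior, because $1\pm f/\|f\|_\infty\ge0$.

Each node has a map $\mathcal G_v$ that preserves these cones. At a branching node it is the bilinear map $([f],[f'])\mapsto[f\otimes f']$. This is well defined, since either factor can be absorbed into $g$ in (1).

At a chain node with child $u$, the maps $[f]\mapsto[f\otimes 1_B]$ form a matrix valued measure in $B$. It has a bounded density $\mathcal G_v(x)$ with respect to $p_v$. For $a\in\mathcal K_u$, every integral $\int_B\mathcal G_v(x)a\,dp_v$ lies in $\mathcal K_v$. Using a countable dense set of such $a$, we find $\mathcal G_v(x)\mathcal K_u\subset\mathcal K_v$ outside a null set, on which we put $\mathcal G_v=0$. A leaf is treated as a chain node with input $1\in\mathbb R$.

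Composing these maps from the leaves upward gives messages $a_v(x)\in\mathcal K_v$. By induction, $[f]=\int f a_v\prod_i dp_i$ for product functions $f$. The message at the root is therefore the density of $p$ with respect to $\prod_i p_i$.

## 4 Latent Variables Induced by Low Rank Kernel Embeddings

We use a theorem of Naszódi, Nazarov and Ryabogin [11]. If $B\subset\mathbb R^s$ is a convex body with centroid $c$ and $0<\eta<1/2$, then a polytope $P$ with at most $C^s\eta^{-(s-1)/2}$ vertices satisfies
$$(1-\eta)B+\eta c\subset P\subset B.\tag{3}$$

To preserve total probability at branching nodes, we apply it to a section of the cone whose centroid is exactly $c_v$. This section comes from the characteristic function of the cone [12].

**Lemma 1** *Let $r\ge3$ and $0<\eta<1/2$. Let $\mathcal K$ be a closed convex cone containing no line, with interior point $c$, in a space of dimension at most $r$. There are a linear functional $m\ge0$ on $\mathcal K$ with $m(c)=1$, and vectors $w_1,\dots,w_M\in\mathcal K$ with $M\le(C/\eta)^{(r-2)/2}$, such that*
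$$\mathcal Da:=(1-\eta)a+\eta\,m(a)\,c=\sum_{j=1}^M\lambda_j(a)w_j\qquad(a\in\mathcal K)$$
*for measurable functions $\lambda_j\ge0$.*

**Proof** Minimize $\int_{\mathcal K}e^{-m(a)}da$ over interior points $m$ of the dual cone with $m(c)=1$. This set is bounded and the integral diverges at its boundary, so a minimizer exists. At the minimizer, $\int_{\mathcal K}a\,e^{-m(a)}da$ is proportional to $c$. This integral is also a positive multiple of the centroid of $B=\mathcal K\cap\{m=1\}$, so that centroid is $c$.

Take the $w_j$ to be the vertices in (3), and obtain the $\lambda_j$ from a triangulation of $P$. Since $\dim B\le r-1$ and $r\ge3$, the factor $C^{r-1}$ can be absorbed as stated. ∎

---

**Algorithm 1** Latent Decomposition of a Low Rank Embedding

**In**: $p\in\mathcal R(\mathcal T,r)$ and $\eta$. **Out**: nonnegative factors $\psi_v$.

1. At each non-root node, apply Lemma 1 to $(\mathcal K_v,c_v)$ to obtain $\mathcal D_v$, $w_{v,j}$ and $\lambda_{v,j}$. At the root use one label, with $w=1$ and $\lambda(a)=\mathcal Da=a$.
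2. At a leaf, set $\psi_v(x,j)=\lambda_{v,j}(\mathcal G_v(x)1)$.
3. At a chain node with child $u$, set $\psi_v(i,x,j)=\lambda_{v,j}(\mathcal G_v(x)w_{u,i})$.
4. At a branching node with children $u,u'$, set $\psi_v(i,i',j)=\lambda_{v,j}(\mathcal G_v(w_{u,i},w_{u',i'}))$.

---

**Theorem 1** *Let $r\ge3$ and $0<\eta<1/2$. For every tree $\mathcal T$ and every $p\in\mathcal R(\mathcal T,r)$, there is $q\in\mathcal L(\mathcal T,N)$ such that*
$$q\ge(1-\eta)^{2d}\,p,\qquad N\le(C/\eta)^{r-2}.$$
*On a caterpillar whose variables take at most $A$ values, $N\le A\,(C/\eta)^{(r-2)/2}$ suffices.*

**Proof** Let $\tilde a_v$ be the messages obtained by applying $\mathcal D_v$ after each $\mathcal G_v$. Let $q$ have the root message as its density with respect to $\prod_ip_i$.

Since $\mathcal D_vc_v=c_v$, induction gives $\int\tilde a_v\prod_idp_i=c_v$. Thus $q$ has mass one. Next, $\mathcal D_va-(1-\eta)a\in\mathcal K_v$ for $a\in\mathcal K_v$, and the node maps are multilinear and preserve the cones. Hence $\tilde a_v-(1-\eta)^{n_v}a_v\in\mathcal K_v$, where $n_v$ counts the non-root nodes at or below $v$. At the root this gives $q\ge(1-\eta)^{2d}p$.

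Expanding the messages in the vectors $w_{v,j}$, from the leaves upward, shows that the density of $q$ is the sum of $\prod_v\psi_v$ over all labels. Define $Z_v$ to be

- the label of $v$, at a leaf;
- the labels of $v$ and its child, at a chain node;
- the labels of the two children, at a branching node.

Each $\psi_v$, and each requirement that two copies of a label agree, then depends on one pair $(Z_v,X_v)$ or on two adjacent hidden variables. A probability law with such a nonnegative factorization is a latent model on $\mathcal T$. It has at most $M^2$ states.

For a caterpillar with a finite alphabet, let $Z_v$ instead consist of $X_v$ and the label of the child. This uses at most $AM$ states. ∎

Taking $\eta=\epsilon/(4d)$ gives $\mathrm{TV}(p,q)\le\epsilon$ and $\log(dp/dq)\le\epsilon$.

## 5 Performance Guarantees

The inequality in Theorem 1 is pointwise. On any held-out point, from any data source, the latent model loses at most $\epsilon$ in log-likelihood against the low rank distribution.

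A further guarantee covers reshapings that are only approximately low rank. It is a total variation counterpart of Theorem 2 of [1], with a latent model as its output. The proof is in Appendix A.

**Theorem 2** *Let $p$ have a density. Suppose that, across the edge above each non-root node $v$, it is within $L^1$ distance $\epsilon_v$ of a sum of $r$ products of integrable functions. For $0<\delta\le1$, there is $q\in\mathcal L(\mathcal T,N)$ with*
$$\mathrm{TV}(p,q)\le\sum_v\epsilon_v+\delta,\qquad N\le(9d/\delta)^{2r}.$$

Our main lower bound matches the exponents of Theorem 1. It is proved in Appendix B.

**Theorem 3** *Consider one of the following settings.*

- *(a) $\mathcal T$ is a caterpillar, $r\ge3$, and $\alpha=r-2$.*
- *(b) $\mathcal T$ is a caterpillar, the variables are binary, $r\ge4$, and $\alpha=(r-2)/2$.*
- *(c) $\mathcal T$ is any binary tree, $r\in\{3,5,9\}$, and $\alpha=r-2$.*

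*There is $K$ depending only on $r$, with $K=r^C$ in (a), such that the following holds. For each integer $1\le\ell\le d/2$, some $p\in\mathcal R(\mathcal T,r)$ satisfies*
$$\rho(p,q)\le\exp\Big(-\frac d{K\ell}\Big)\qquad\text{for all }q\in\mathcal L(\mathcal T,N),\quad N\le(\ell/K)^\alpha.$$
*Across each edge, $p$ is exactly a mixture of at most $r$ product distributions.*

Let $N^*$ be the least number of states that approximates every distribution in the class to total variation error $\epsilon\in(0,1)$. Taking $\ell$ to be a small multiple of $d/K$ and using (2), we obtain $N^*=\Theta_{r,\epsilon}(d^\alpha)$ in all three settings. In setting (a) the bounds are uniform in $r$:
$$\Big(\frac{c_\epsilon\,d}{r^C}\Big)^{r-2}\le N^*\le\Big(\frac{Cd}{\epsilon}\Big)^{r-2}.$$
Taking $\ell=\lceil KN^{1/\alpha}\rceil$ shows similarly that the worst case relative entropy per variable is $\Theta_r(N^{-1/\alpha})$, for $N$ large and $d\ge2\ell$.

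Low rank models can therefore be exponentially smaller than latent models, with only polynomially many variables and even at error $0.99$. Moreover, latent variables that exist edge by edge cannot in general be joined without a large increase in their number of states. In particular, the size $d^{\Theta(r)}$ in Theorem 2 is necessary even when every $\epsilon_v$ is zero.

## 6 Stationary Processes and Squared Models

A stationary process on a finite alphabet has rank at most $r$ if its Hankel matrix $(p(xy))_{x,y}$, indexed by finite words, does. Define
$$\Delta(r,A,N)=\sup_p\ \inf_q\ \limsup_{d\to\infty}\frac1d\,\mathrm{KL}(p_{1:d}\|q_{1:d}).$$
Here $p$ ranges over such processes on $A$ letters, and $q$ over stationary hidden Markov models with $N$ states. The next theorem, proved in Appendix C, gives the sharp order for the approximate form of Gilbert's question.

**Theorem 4** *Let $r\ge4$, $A\ge A_0(r)$ and $N\ge AC^r$. Then*
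$$c_r\,N^{-2/(r-2)}\le\Delta(r,A,N)\le C\,(N/A)^{-2/(r-2)}.$$

Another way to ensure positivity is to use a squared tensor train, or Born machine [10]. Its density is $|G_d(x_d)\cdots G_1(x_1)|^2$, where the $G_t$ are square integrable complex matrices with at most $n$ rows and columns. Its rank can be $n^2$, but its exponent is only linear in $n$, as Appendix D shows.

**Theorem 5** *Fix $n\ge2$ and $\epsilon\in(0,1)$. Approximating every such distribution to total variation error $\epsilon$ by a latent model on the caterpillar takes $\Theta_{n,\epsilon}(d^{2n-2})$ states.*

## 7 Discussion and Conclusion

Every low rank embedding of a distribution is close to that of a latent tree, and we have found the exact worst case exponent for the number of states. Three questions remain open.

First, our total variation bounds are sharp in $d$ at fixed accuracy, and we do not claim that the dependence on small $\epsilon$ is optimal. Second, on balanced trees we determine the exponent only for $r\in\{3,5,9\}$, because the proof uses normed division algebras. For other ranks it may depend on the shape of the tree. Third, Algorithm 1 is an existence construction. Computing its cones and polytopes from kernel matrices would make it a practical estimator.

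## A Bounding Error under Misspecification

Put $\gamma=\delta/(2d)$ and fix a non-root node $v$. Let $p_x$ be the conditional density of the variables outside $I_v$, given $X_{I_v}=x$. By assumption, there is a subspace $G\subset L^1$ of dimension at most $r$ with $\mathbb E\,\mathrm{dist}(p_x,G)\le\epsilon_v$.

A nearest point of $G$ to $p_x$ has norm at most 2. The ball of radius 2 in $G$ has a $\gamma$-net of size $M\le(1+4/\gamma)^r\le(9d/\delta)^r$. Label $x$ by the net point nearest to $p_x$. The expected distance to this point is at most $\epsilon_v+\gamma$.

Let $P_v$ be the Markov kernel that keeps the outside variables and redraws $X_{I_v}$ from its marginal under $p$, conditioned on its current label. Applied to $p$, it replaces $p_x$ by its average over the label class. The triangle inequality and convexity give $\|p-pP_v\|_1\le2(\epsilon_v+\gamma)$.

Apply all these kernels to $p$, parents before children, and call the result $q$. Markov kernels contract $L^1$, so telescoping gives $\mathrm{TV}(p,q)\le\sum_v(\epsilon_v+\gamma)$.

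In this procedure, the observation at $v$ and the labels of its children are drawn from a law that depends only on the label of $v$. These laws are nonnegative factors of the form used in Algorithm 1. As in Theorem 1, $q\in\mathcal L(\mathcal T,M^2)$. ∎

## B Bounding the Number of States from Below

### B.1 One block

Let $k=r-1$ and $\mu=1/(2k^2)$. Give the unit sphere $S\subset\mathbb R^k$ its uniform probability measure, and fix $e\in S$.

We use the spectral gap theorem of Margulis, Sullivan and Drinfeld [13, 14, 15]. For $k\ge3$, there are $\gamma_1,\dots,\gamma_g\in SO(k)$ and $c>0$ such that every mean zero $f\in L^2(S)$ satisfies
$$\max_i\|f\circ\gamma_i-f\|\ge c\|f\|.\tag{4}$$

A *block* has $\ell$ independent inputs and a sign $Y$. The sign is observed at the root, which has a single child $o$. Every other node $v$ carries a unit vector $V_v$, defined as follows.

- **(a)** The nodes form a path. The inputs $R_v$ are uniform in $SO(k)$, and $V_v=R_vV_u$, where $u$ is the child of $v$. At the leaf, $V_v=R_ve$.
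- **(b)** The recursion is the same, but $R_t$ equals $I$ or $\gamma_{t\bmod g}$ according to a fair bit. For Appendix C we also allow $R_t$ to be uniform on $\{I,\gamma_1,\dots,\gamma_g\}$.
- **(c)** Here $k\in\{2,4,8\}$, and $\mathbb R^k$ is the algebra of complex numbers, quaternions or octonions, so that $|xy|=|x||y|$. The node $o$ is the top of a binary tree with $\ell$ leaves. At leaves $V_v=X_v$ is uniform on $S$, and at branching nodes $V_v=V_uV_{u'}$.

In every case,
$$p(Y=y\mid\text{inputs})=\tfrac12\big(1+y\langle e,V_o\rangle/k\big).\tag{5}$$

For each $v$ we have $\langle e,V_o\rangle=\langle V_v,U\rangle$, where the unit vector $U$ depends only on inputs outside $I_v$. A regular simplex with vertices $s_1,\dots,s_r\in S$ contains the ball of radius $1/k$. So $V_v/k=\sum_j\tau_j(V_v)s_j$ with convex weights $\tau_j$, and (5) equals
$$\sum_{j=1}^r\tau_j(V_v)\cdot\tfrac12\big(1+y\langle s_j,U\rangle\big).$$
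Thus the block is a mixture of at most $r$ products across every edge.

In (b), consider $Tf(y)=\mathbb Ef(Q^{-1}y)$, where $Q$ is the product of $J$ consecutive rotations. Its norm $\theta_J$ on mean zero functions decays geometrically, uniformly in the starting position. Indeed, each step averages isometries that include the identity. If $g$ steps nearly preserved the norm of $f$, the parallelogram law would make $f$ nearly invariant under every $\gamma_i$, contradicting (4).

Applying this to the finite dimensional space of spherical harmonics of degree two gives $\mathbb E\langle e,V_o\rangle^2\to1/k$ as $\ell\to\infty$. In (a) and (c) this expectation equals $1/k$. Hence, for $\ell\ge K$,
$$\mathbb E_p[Y\langle e,V_o\rangle]\ge\mu.\tag{6}$$

**Lemma 2** *For $K$ as in Theorem 3, every latent model $q$ on the tree of the block with $N\le(\ell/K)^\alpha$ states satisfies $\mathrm{TV}(p,q)\ge\mu/16$.*

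**Proof** Since $N\ge1$, we have $\ell\ge K$. We may assume that each observation under $q$ lies in the set specified above, by mapping other values to a fixed point. We may also assume $\mathrm{TV}(p,q)\le\mu/4$.

*Step 1: the hidden states track the vectors.* For each non-root node, put
$$a_v=\mathbb E_q[V_v\mid Z_v],\qquad a'_v=\mathbb E_q[V_v\mid Z_{\mathrm{parent}(v)}].$$
At a branching node, conditional independence gives $a_v=a'_ua'_{u'}$.

Reveal the hidden state of the root. Then visit the other nodes, parents first, revealing $Z_v$ and then $X_v$ if there is one. This takes at most $3\ell$ steps. Let $W_s$ be the conditional expectation of $V_o$ under $q$ after $s$ steps. It is a martingale in the unit ball.

The unrevealed subtrees are conditionally independent, and $V_o$ is multilinear in their vectors. So $W_s$ is obtained by substituting their conditional means into the formula for $V_o$. Each step replaces one argument $a$ by another argument $\tilde a$:
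$$a'_v\to a_v,\qquad a_v\to R_va'_u\ \text{ at a chain node},\qquad a_v\to V_v\ \text{ at a leaf}.\tag{7}$$
Norms multiply in this formula. Whenever $W_{s-1}$ and $W_s$ are nonzero, it follows that
$$\Big|\frac{\tilde a}{|\tilde a|}-\frac a{|a|}\Big|\le\frac{2|\tilde a-a|}{|a|}=\frac{2|W_s-W_{s-1}|}{|W_{s-1}|}.$$

Given the root state, $Y$ and $V_o$ are independent under $q$. Hence (6) gives $\mathbb E|W_0|\ge\mu/2$. Stop the submartingale $|W_s|$ when it first falls below $\mu/4$. Optional stopping shows that this never happens with probability at least $\mu/4$.

Also $\mathbb E\sum_s|W_s-W_{s-1}|^2\le1$, so this sum exceeds $8/\mu$ with probability at most $\mu/8$. By Cauchy–Schwarz, with probability at least $\mu/8$ the changes of direction in (7) add up to at most
$$\frac8\mu\sqrt{3\ell\cdot\frac8\mu}\le40\sqrt{\ell/\mu^3}.\tag{8}$$

*Step 2: a test on the observations.* Let $b_v,b'_v\in S$ be the directions of $a_v,a'_v$. Choose them arbitrarily for zero vectors, keeping $b_v=b'_ub'_{u'}$ at branching nodes.

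Let $\kappa=(4k)^{k-1}$. Put $J=1$ in (a) and (c). In (b), fix $J$ with $\theta_J\le \mathrm e^{-4}/(2\kappa)$. Define
$$\sigma=\frac{40J}{\sqrt{\mu^3\ell}}\le1,\qquad h(y,z)=\mathrm e^{-|y-z|/\sigma}.$$
Let $\omega$ be the measure of a cap of Euclidean radius $\sigma$, and let $\beta=\int h(y,z)\,dy$. A cap of radius $t\le1$ has measure between $(t/4)^{k-1}$ and $t^{k-1}$. Therefore
$$\omega\le\sigma^{k-1},\qquad\beta\le(k\sigma)^{k-1},\qquad\beta/\omega\le\kappa.$$
Integration against $h$ has norm $\beta$ on $L^2(S)$.

Given the inputs, the *cost* of an assignment of hidden states to the subtree of $v$ is the sum of the changes of direction in (7) within that subtree, excluding $a'_v\to a_v$. Set
$$F_v(z)=\max_{\text{assignments}}\mathrm e^{-\mathrm{cost}/\sigma}\,h(b_v,z).$$
This function depends only on the inputs in $I_v$, and $\log F_v$ is $1/\sigma$-Lipschitz. On the event (8), $\max_z F_o(z)\ge \mathrm e^{-\ell/J}$. So the observable event
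$$\mathcal A=\Big\{\int F_o\ge\omega\,\mathrm e^{-1-\ell/J}\Big\}$$
has $q(\mathcal A)\ge\mu/8$. With $f_v=\mathbb E_pF_v$, Markov's inequality gives
$$p(\mathcal A)\le \mathrm e^{1+\ell/J}\|f_o\|/\omega,\tag{9}$$
where norms are in $L^2(S)$.

*Step 3: the test rarely accepts under $p$.* We show that $\|f_o\|\le \mathrm e^{4-2\ell/J}$ in each case.

**Case (a).** At a chain node,
$$F_v(z)=\max_{Z_v}F_u(b'_u)\,h(R_vb'_u,b_v)\,h(b_v,z).\tag{10}$$
Let $E\subset S\times S$ be the union of the products of $\sigma$-caps around the at most $N$ pairs $(b'_u,b_v)$. Its measure satisfies $|E|\le N\omega^2$. Moving both directions by at most $\sigma$ changes a term in (10) by a factor of at most $\mathrm e^4$. Hence
$$F_v(z)\le \mathrm e^4\omega^{-2}\int_EF_u(y)\,h(R_vy,y')\,h(y',z)\,dy\,dy'.$$
Under $p$, the rotation $R_v$ is independent of $F_u$. The integral operator with kernel $1_E$ has norm at most $|E|^{1/2}$. Thus
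$$\|f_v\|\le \mathrm e^4\kappa\,\beta'\sqrt N\,\|f_u\|,\qquad\beta'=\sup_{y,y'}\mathbb E\,h(R_vy,y').\tag{11}$$
Here $\beta'=\beta$, so the multiplier is at most $\mathrm e^4\big(160k^2/\sqrt{\mu^3K}\big)^{k-1}$. This is at most $\mathrm e^{-2}$ for $K=r^C$. Since $\|f_v\|\le1$ at the leaf, the claim follows.

**Case (b).** The Lipschitz property and (10) give
$$F_v(z)\le\max_{Z_v}F_u(R_v^{-1}b_v)\,h(b_v,z)\le F_u(R_v^{-1}z).$$
In particular, $\|f_v\|$ never increases along the path. Now let $u$ lie $J$ steps below $v$, and let $Q$ be the product of the intervening rotations. Let $E\subset S$ be the union of the $\sigma$-caps around the values of $b_v$. Then $|E|\le N\omega$, and
$$F_v(z)\le \mathrm e^2\omega^{-1}\int_EF_u(Q^{-1}y)\,h(y,z)\,dy.$$
Splitting $f_u$ into its mean and its mean zero part yields
$$\|f_v\|\le \mathrm e^2\kappa\,\|1_E\,Tf_u\|\le \mathrm e^2\kappa\big(\sqrt{N\omega}+\theta_J\big)\|f_u\|.$$
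We have $N\omega\le(40J/\sqrt{\mu^3K})^{k-1}$. For large $K$, every group of $J$ steps therefore contributes a factor of at most $\mathrm e^{-2}$, which proves the claim.

**Case (c).** At a leaf, $F_v(z)\le h(X_v,z)$, so $\|f_v\|\le\beta$. At a branching node, form $E$ from the pairs $(b'_u,b'_{u'})$. Then $|E|\le N\omega^2$, and
$$f_v(z)\le \mathrm e^4\omega^{-2}\int_Ef_u(y)f_{u'}(y')\,h(yy',z)\,dy\,dy'=\mathrm e^4\omega^{-2}\int H(t)\,h(t,z)\,dt,$$
where $H(t)=\int1_E(y,\bar yt)f_u(y)f_{u'}(\bar yt)\,dy$. We used that $y'\mapsto yy'$ is orthogonal with inverse $t\mapsto\bar yt$. The map $y\mapsto\bar yt$ is also orthogonal. Cauchy–Schwarz therefore gives both
$$\|H\|_\infty\le\|f_u\|\|f_{u'}\|\qquad\text{and}\qquad\|H\|_1\le|E|^{1/2}\|f_u\|\|f_{u'}\|.$$
Since $\|H\|^2\le\|H\|_1\|H\|_\infty$,
$$\frac{\|f_v\|}\beta\le \mathrm e^4\kappa^2(N\omega^2)^{1/4}\,\frac{\|f_u\|}\beta\,\frac{\|f_{u'}\|}\beta.$$
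Here $N\omega^2\le(1600/(\mu^3K))^{k-1}$, so the multiplier is at most $\mathrm e^{-2}$ for large $K$. There are $\ell-1$ branching nodes and $\beta\le1$, which proves the claim.

In all cases $1/\omega\le\ell^{(k-1)/2}$. So (9) gives $p(\mathcal A)\le\ell^{(k-1)/2}\mathrm e^{5-\ell/J}\le\mu/16$ for $\ell\ge K$. Comparing with $q(\mathcal A)\ge\mu/8$ completes the proof. ∎

### B.2 Proof of Theorem 3

We find at least $d/(4\ell)$ disjoint connected pieces of $\mathcal T$, each containing at least $\ell+1$ observed variables. On a caterpillar, take consecutive segments.

On a binary tree, repeatedly remove the subtree of a lowest node with more than $\ell$ remaining observed variables. Each removal takes at most $2\ell$ variables, and at most $\ell$ remain at the end. In each piece keep $\ell+1$ leaves, take the subtree they span, suppress nodes of degree two, and root it at one of these leaves.

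Let $p$ consist of independent blocks on the pieces, with unused variables constant. Removing an edge splits at most one block. So $p$ is a mixture of at most $r$ products across every edge.

Let $q\in\mathcal L(\mathcal T,N)$. Conditioning on earlier blocks only multiplies the law of the hidden variables by factors at single nodes. The conditional law of the next block is therefore again a latent model with $N$ states on the tree of that block. By Lemma 2 and (2), its affinity with the corresponding block of $p$ is at most $\exp(-\mu^2/512)$. Integrating one block at a time gives
$$\rho(p,q)\le\exp\big(-\mu^2d/(2048\,\ell)\big),$$
and we enlarge $K$ if necessary. ∎

## C Bounding Error for Stationary Processes

*Upper bound.* Let $\mathcal K$ be the closed cone generated by the rows $a_x=(p(xy))_y$ of the Hankel matrix. Put $m(a)=a(\emptyset)$ and, for each letter $x$, put $(\mathcal G(x)a)(y)=a(xy)$. These maps preserve $\mathcal K$, and $m\circ\sum_x\mathcal G(x)=m$.

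The section $B=\mathcal K\cap\{m=1\}$ is compact and has dimension at most $r-1$. Apply (3) at its centroid $c$, and define $\mathcal D$, $w_j$ and $\lambda_j$ as in Lemma 1.

From label $i$, emit $x$ and move to label $j$ with probability $\lambda_j(\mathcal G(x)w_i)$. These probabilities sum to one because $m\circ\mathcal D=m$. Start the labels in a stationary law $\pi$. The pairs $(x,j)$ are then the states of a stationary hidden Markov model $q$ with at most $AM$ states.

The mean $\bar a=\sum_j\pi_jw_j$ satisfies $\bar a=\mathcal D\sum_x\mathcal G(x)\bar a$, so $\bar a-\eta c\in\mathcal K$. Since $c$ is interior, $\bar a-\zeta a_\emptyset\in\mathcal K$ for some $\zeta>0$. Therefore
$$q(x_{1:d})=m\big(\mathcal D\mathcal G(x_d)\cdots\mathcal D\mathcal G(x_1)\bar a\big)\ge\zeta(1-\eta)^d\,p(x_{1:d}).$$
The relative entropy rate is at most $2\eta$, and $\eta=C(N/A)^{-2/(r-2)}$ ensures $AM\le N$.

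*Lower bound.* Let $\ell=\lceil KN^{2/(r-2)}\rceil$ and $A_0=g+3$. Keep a vector $V\in S$. At each time, with probability $1-1/\ell$, emit a uniform element of $\{I,\gamma_1,\dots,\gamma_g\}$ and apply it to $V$. Otherwise emit a sign according to (5) and reset $V$ to $e$. Let $p$ be the stationary version of this process. The law of its future is affine in $V$, so its rank is at most $r$.

Condition both $p$ and $q$ on the positions of the signs among the first $d$ letters. This is a product event, so $q$ remains a hidden Markov model with $N$ states, now with time dependent parameters. If $q$ gives the event probability zero, the divergence is infinite and there is nothing to prove.

Under $p$, each stretch that follows a sign and ends with the next sign is a block of type (b), independent of its past. The expected number of these blocks with at least $\ell$ rotations is asymptotic to $(d/\ell)(1-1/\ell)^\ell\ge d/(4\ell)$. By Lemma 2 and Pinsker's inequality, each contributes at least $2(\mu/16)^2$ in the chain rule for relative entropy. The rate is thus at least $\mu^2/(512\,\ell)$. ∎

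## D Bounding the Number of States for Squared Models

*Upper bound.* By successive orthogonalization, assume $\int G_t^*G_t=I$ for each $t$. The messages are positive semidefinite matrices, updated by $a\mapsto G_t(x)aG_t(x)^*$. The integrated update preserves trace.

Consider an edge of dimension $n$; smaller dimensions are treated in the same way. Complex projective space has a net of angular radius $s$ with $O_n(s^{-(2n-2)})$ points. For every Hermitian $H$, some net point $w$ satisfies
$$w^*Hw\ge\lambda_{\max}-s^2(\lambda_{\max}-\lambda_{\min})\ge(1-ns^2)\lambda_{\max}+ns^2\,\frac{\operatorname{tr}H}n.$$
Put $\eta=ns^2$ and $\mathcal Da=(1-\eta)a+\eta\operatorname{tr}(a)I/n$. By convex separation, $\mathcal D$ maps the positive semidefinite cone into the cone generated by the matrices $ww^*$.

The proof of Theorem 1 now applies with $M=O_n(\eta^{-(n-1)})$. Total mass one follows from trace preservation. Taking $\eta=\epsilon/(4d)$ gives $M^2=O_{n,\epsilon}(d^{2n-2})$.

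*Lower bound.* Use block (a) in the space of traceless Hermitian matrices, where $k=n^2-1$. Let $R_v$ be conjugation by a uniform unitary matrix. Let $e$ be the normalized traceless part of the projector onto the first basis vector. This representation is irreducible, so (6) holds.

Let $\xi$ be the image of that basis vector under the product of the unitaries. Then (5) has the form $\sum_it_{y,i}|\xi_i|^2$ with $t_{y,i}\ge0$. Taking the last variable to be $(y,i)$, with amplitude $\sqrt{t_{y,i}}\,\xi_i$, gives a squared tensor train. Discarding $i$ preserves latent models and cannot increase total variation distance.

It remains to bound $\beta'$ in (11). A traceless Hermitian matrix of norm one has a gap of at least $c_n$ between two consecutive eigenvalues. By the Davis–Kahan theorem, two of its conjugates within distance $2t$ have corresponding spectral projectors within distance $O_n(t)$. For a uniform conjugate, this projector is uniform on a Grassmannian of real dimension at least $2n-2$. Hence $\Pr(|R_vy-y'|\le t)=O_n(t^{2n-2})$, and so $\beta'=O_n(\sigma^{2n-2})$.

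Lemma 2 therefore holds with $\alpha=2n-2$ and $K$ depending on $n$. A product of blocks is again a squared tensor train, and Appendix B.2 completes the proof. ∎
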